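# Limits of dwell-time small-gain theorems for hybrid networks with nonlinear gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sequences of jump times the input-to-state stability (ISS) of a hybrid network follows from the exponential Lyapunov rates and the internal gains of its subsystems. Some subsystems have destabilizing flows and others have destabilizing jumps. The gains are globally Lipschitz, and their Lipschitz constants form a matrix of spectral radius less than one. We prove that the possible sets of jump periods for which ISS follows are exactly the $G_\delta$ sets with compact closure in $(0,\infty)$. We construct rates and gains from which ISS follows for quasi-periodic jumps, but for no periodic pattern of jumps. Finally, we prove that it is undecidable whether ISS follows for at least one sequence of jump times, even for a fixed number of subsystems, fixed rates and rational piecewise linear gains.

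## 1 Introduction

A small-gain theorem draws a conclusion about a network from a short description of each component. For networks of ISS systems this approach is very successful. A condition on the internal gains implies ISS of the network [16, 8], and for gains combined by maximization it is checked on the simple cycles of the interconnection graph. See [15] for a recent survey.

If the flows or the jumps of hybrid subsystems are destabilizing, the conclusion also depends on the jump times. These are usually restricted by average dwell-time (ADT) conditions [14] and reverse ADT (RADT) conditions [13]. Networks whose instabilities are all of one type were treated in [6, 7]. Auxiliary clocks, which allow both types at once, were used in [18] for two subsystems and compared in [21]. Further sufficient conditions cover different jump sequences in different subsystems [5] and impulsive switched systems [1].

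The closest work to ours is that of Mironchenko, Yang and Liberzon [20]. Their scheme takes the rate coefficients and linear internal gains of $n$ subsystems, with instabilities of both types, and returns ADT and RADT conditions under which the network is ISS. They propose extending the scheme to nonlinear gains. We show that no such extension can be complete, whichever Lyapunov construction it uses. Dwell-time conditions can miss all the jump sequences for which the rates and gains imply ISS, and no algorithm can decide whether such a sequence exists.

Undecidability is known for the stability of piecewise affine maps [3], for the stabilizability of switched linear systems [17], and for the lower joint spectral radius of max-plus matrices [9]. Those problems allow a general map, or a free choice among several maps. Here there is one flow estimate and one jump estimate per subsystem, both scalar and monotone. The small-gain condition holds, and only the lengths of the flow intervals can be chosen. To our knowledge, neither undecidability nor a description of the possible sets of jump periods was known in this setting.

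Section 2 defines when rates and gains *certify* a sequence of jump times, and states our standing Lipschitz small-gain assumption. Section 3 shows that such rates and gains can reproduce a large class of recursions driven by the jump times. Section 4 contains the main results: the characterization of the sets of certified periods (Theorem 3), an example that requires aperiodic jumps (Theorem 4), and undecidability (Theorem 5). It ends with an example having a single nonlinear gain. Section 5 concludes the paper.

## 2 Framework for hybrid networks

Let $\mathbb R_+:=[0,\infty)$. For vectors, $|\cdot|$ is the maximum norm, $\mathbf 1:=(1,\dots,1)$, and both $\le$ and the maximum $\vee$ act componentwise. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. We use the following standard fact. Suppose that $\omega:\mathbb R_+\times\mathbb N\to\mathbb R_+$ is nondecreasing in its first argument, that $\omega(r,k)\to0$ as $k\to\infty$ for each $r$, and that $\sup_k\omega(r,k)\to0$ as $r\to0$. Then $\omega$ has a majorant of class $\mathcal{KL}$.

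As in [20], a network is a hybrid system

$$
\begin{aligned}
\dot x_i&\in F_i(x,u),\quad i=1,\dots,n,&&(x,u)\in\mathcal C,\\
x_i^+&\in G_i(x,u),\quad i=1,\dots,n,&&(x,u)\in\mathcal D.
\end{aligned}\tag{1}
$$

Solution pairs and the input norm $\|u\|_{(t,k)}$ are understood as in [4, 10].

**Definition 1.** *Lyapunov data* consist of rate coefficients $c_i,d_i\in\mathbb R$ and internal gains $\chi_{ij}\in\mathcal K\cup\{0\}$ with $\chi_{ii}=0$. Put $\Gamma_i(v):=\max_j\chi_{ij}(v_j)$.

The network (1) *admits* the data if there are functions $V_i$ and external gains $\chi_i\in\mathcal K$ with the following properties. Each $V_i(x_i)$ lies between two $\mathcal K_\infty$ functions of the distance from $x_i$ to a compact set $\mathcal A_i$, and is locally Lipschitz outside $\mathcal A_i$. With $v:=(V_1(x_1),\dots,V_n(x_n))$, the Dini derivative satisfies

$$
v_i\ge\max\{\Gamma_i(v),\chi_i(|u|)\}\implies \dot V_i(x_i;y_i)\le-c_iv_i\tag{2}
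$$

for $(x,u)\in\mathcal C$, $x_i\notin\mathcal A_i$ and $y_i\in F_i(x,u)$. Moreover,

$$
V_i(y_i)\le\max\{e^{-d_i}v_i,\ \Gamma_i(v),\ \chi_i(|u|)\}\tag{3}
$$

for $(x,u)\in\mathcal D$ and $y_i\in G_i(x,u)$.

The data are *admissible* if the gains have global Lipschitz constants $\ell_{ij}$ such that the matrix $(\ell_{ij})$ has spectral radius less than one. They are of *mixed type* if some $c_i<0$ and some $d_j<0$.

Thus the $V_i$ are the candidate exponential ISS Lyapunov functions of [20]. Admissibility implies the small-gain condition used there.

A *schedule* is a sequence $\mathbf T=(T_0,T_1,\dots)$ of positive numbers, called *gaps*. It represents the hybrid time domain $\bigcup_k[t_k,t_{k+1}]\times\{k\}$, where $t_k:=T_0+\dots+T_{k-1}$. A set of schedules is *shift-invariant* if it is closed under deletion of the first gap.

**Definition 2.** The data *certify* a set $\mathcal S$ of schedules if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

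$$
|v(t,k)|\le\max\Big\{\beta(|v(0,0)|,t+k),\ \gamma\big(\max_i\chi_i(\|u\|_{(t,k)})\big)\Big\}\tag{4}
$$

for every network that admits the data and every solution pair whose schedule lies in $\mathcal S$. A single schedule is certified if the set consisting of it is. A number $T>0$ is a *certified period* if $(T,T,\dots)$ is certified.

We first reduce (4) to a comparison system. It is a fading-memory estimate of the kind used in [11]. For admissible data, $z\in\mathbb R_+^n$ and $\mu\ge0$, consider the equations

$$
w_i(t)=\max\Big\{e^{-c_it}z_i,\ \max_{0\le s\le t}e^{-c_i(t-s)}\max\{\Gamma_i(w(s)),\mu\}\Big\}.\tag{5}
$$

Denote the right-hand side by $(\mathcal Pw)_i(t)$. Choose a positive vector $\xi$ and $\theta<1$ with $\sum_j\ell_{ij}\xi_j\le\theta\xi_i$, and let $\bar c:=\max_i|c_i|$. On the continuous functions $[0,T]\to\mathbb R_+^n$, the operator $\mathcal P$ is monotone. It is also a $\theta$-contraction for the norm $\max_{i,t}e^{-\bar ct}|w_i(t)|/\xi_i$.

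Hence (5) has a unique continuous solution $W(t,z,\mu)$. This solution is Lipschitz in $(z,\mu)$, uniformly for bounded $t$, and $W(t,0,0)=0$. By uniqueness,

$$
W(t,z\vee z',\mu\vee\mu')=W(t,z,\mu)\vee W(t,z',\mu').\tag{6}
$$

Put $J_i(z,\mu):=\max\{e^{-d_i}z_i,\Gamma_i(z),\mu\}$. The *comparison solution* on a schedule, with initial value $z^0$ and input level $\mu$, is given by

$$
w(t,k):=W(t-t_k,z^k,\mu),\qquad z^{k+1}:=J\big(W(T_k,z^k,\mu),\mu\big).\tag{7}
$$

Note that $z^k\le w(t_k,k)$.

**Lemma 1.** *Admissible data certify $\mathcal S$ if and only if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all comparison solutions on schedules in $\mathcal S$ satisfy*

$$
|w(t,k)|\le\max\{\beta(|z^0|,t+k),\gamma(\mu)\}.
$$

*Proof.* Consider a flow interval $[0,T]$ of a solution pair with $v(0)\le z$, on which all $\chi_i(|u|)\le\mu$ almost everywhere. Given $t$, integrate (2) from the last time $s\le t$ at which $v_i(s)\le\max\{\Gamma_i(v(s)),\mu\}$, or from $0$ if there is no such time. This gives $v\le\mathcal Pv$, and iteration gives $v\le W(\cdot,z,\mu)$. Together with (3), this proves sufficiency.

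For necessity, consider the networks $\Sigma^K$, $K>0$, on $\mathbb R_+^n$ that may flow or jump anywhere according to

$$
\dot x_i=-c_ix_i+K\max\big\{0,\ \Gamma_i(x)-x_i,\ |u|-x_i\big\},\qquad x^+=J(x,|u|).\tag{8}
$$

They admit the data with $V_i(x_i)=x_i$ and $\chi_i=\mathrm{id}$. Let $x^K$ be the solution from $z^0$ with $u\equiv\mu$ on a given schedule, and let $\underline x:=\liminf_{K\to\infty}x^K$. This limit is finite by the first part.

Consider one flow interval, written as $[0,T]$, and suppose that $\underline x(0)\ge z$. The functions $e^{c_it}x_i^K(t)$ are nondecreasing, and so are the functions $e^{c_it}\underline x_i(t)$. For $s<t$ and all $i,j$, variation of constants gives

$$
x_i^K(t)\ge\int_s^tKe^{-(K+c_i)(t-\tau)}\max\big\{\chi_{ij}\big(e^{-c_j(\tau-s)}x_j^K(s)\big),\mu\big\}\,d\tau .
$$

Therefore $\underline x_i(t)\ge\max\{\chi_{ij}(e^{-c_j(t-s)}\underline x_j(s)),\mu\}$.

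Let $\tilde w\ge0$ be continuous with $\tilde w\le\underline x$ on $(0,T]$. Letting $s\uparrow t$, we obtain $\underline x_i\ge\max\{\Gamma_i(\tilde w),\mu\}$ on $(0,T]$. Since $e^{c_it}\underline x_i(t)$ is nondecreasing, it follows that $\mathcal P\tilde w\le\underline x$ there. Iterating from $\tilde w=0$ gives $W(\cdot,z,\mu)\le\underline x$ on $(0,T]$.

As $J$ is continuous and monotone, induction over $k$ gives $z^k\le\underline x(t_k,k)$ and $w(t,k)\le\underline x(t,k)$ for $t\in(t_k,t_{k+1}]$. Thus (4) for the networks $\Sigma^K$ passes to $w$, at $t=t_k$ by continuity. ∎

*Remark 1.* By this proof, it suffices to require (4) for globally Lipschitz networks of scalar subsystems. One may also let $\beta$ and $\gamma$ depend on the network, provided that all networks (1) are allowed. Indeed, the union over $K$ of the flow maps in (8) defines a single network that admits the data.

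A *dwell-time class* is the set of all schedules that satisfy a given collection of conditions of the form

$$
\eta_1(j-k)+\eta_2(t-s)\le\eta_3\quad\text{for all }(s,k)\preceq(t,j)\text{ in the time domain},\tag{9}
$$

where $\eta_1,\eta_2,\eta_3\in\mathbb R$. This covers bounds on the gaps, ADT and RADT conditions with any number of clocks, and the condition of [20, Proposition 1]. So it covers every output of the scheme in [20].

**Proposition 1.** *Consider admissible data of mixed type.*

1. *Every certified schedule has bounded gaps and satisfies $c_it_k+d_ik\to\infty$ for all $i$.*
2. *Every dwell-time class that contains a certified schedule also contains a constant schedule.*

*In particular, if there is no certified period, then no nonempty dwell-time class is certified.*

*Proof.* For $\mu=1$ we have $w_i(t_{k+1},k)\ge e^{-c_iT_k}$. For $\mu=0$ we have $z_i^k\ge e^{-c_it_k-d_ik}z_i^0$. Item 1 now follows from Lemma 1.

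Since the data are of mixed type, item 1 shows that $t_k/k$ has a limit point $T\in(0,\infty)$. For $j=k+m$, the difference $t-s$ in (9) ranges from $T_{k+1}+\dots+T_{k+m-1}$ to $T_k+\dots+T_{k+m}$, where an empty sum is zero. Thus (9) is a family of linear inequalities for consecutive gaps, with coefficients independent of $k$. Average them over $k<k'$, along a sequence of $k'$ with $t_{k'}/k'\to T$. Since the gaps are bounded, we obtain the same inequalities for $(T,T,\dots)$. ∎

## 3 Interconnections that realize prescribed recursions

All our examples are first designed as discrete-time recursions of the following kind.

**Definition 3.** A *circuit* of depth $N$ consists of a finite set $Q$ of *registers* and a finite nonempty set of *channels*. Each channel leads from a register to a register and has $N$ *stages* $(\lambda_1,f_1),\dots,(\lambda_N,f_N)$. Here $\lambda_l\in[-1,1]$ and $f_l\in\mathcal K_\infty$, and all $f_l$ and $f_l^{-1}$ have a common Lipschitz constant $L\ge1$.

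On a block of $N$ gaps $\tau_1,\dots,\tau_N$, a channel applies successively the maps

$$
r\mapsto f_l(e^{\lambda_l\tau_l}r),\qquad l=1,\dots,N.\tag{10}
$$

The *block map* $B:\mathbb R_+^Q\to\mathbb R_+^Q$ feeds each channel with the value of its source register. It assigns to each register the largest output of the channels entering it. For a schedule $\mathbf T$, we write $B_k^{\mathbf T}$ for the composition of the block maps of its first $k$ consecutive blocks.

To obtain Lyapunov data, draw each channel as a path of $N$ arcs, one for each stage, through $N-1$ new nodes. Registers count as nodes too. Let $o(a)$ be the node where the arc $a$ starts, and write $a\to p$ if $a$ ends at $p$. We introduce one subsystem for each node $p$ and one for each arc $a$, and put

$$
\begin{aligned}
c_p&:=C,& d_p&:=-\ln M,& \chi_{pa}&:=f_a\ \text{ if }a\to p,\\
c_a&:=-\lambda_a,& d_a&:=\ln M,& \chi_{a,o(a)}(r)&:=r/M.
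\end{aligned}\tag{11}
$$

All other gains are zero. A circuit with $m$ channels gives $|Q|+(2N-1)m$ subsystems. The data are of mixed type if $M>1$ and some $\lambda_a>0$.

The idea behind (11) is that a node is amplified by a jump and then decays quickly. It can therefore load its outgoing arcs only just after a jump, so that a signal advances by one arc per gap.

**Theorem 2.** *Consider a circuit with $m$ channels, and constants $0<\underline T\le\overline T$ and $S_0\ge1$. There are integers $M>1$ and $C\ge1$, depending only on $m,N,L,\underline T,\overline T,S_0$, such that the data (11) are admissible and have the following properties.*

1. *If they certify a schedule $\mathbf T$, with arbitrary gaps, then $B_k^{\mathbf T}(y)\to0$ for every $y\in\mathbb R_+^Q$.*
2. *They certify every shift-invariant set $\mathcal S$ of schedules with gaps in $[\underline T,\overline T]$ such that, for every $y\in\mathbb R_+^Q$,*

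$$
\sup_{\mathbf T\in\mathcal S,\ k\ge0}|B_k^{\mathbf T}(y)|\le S_0|y|,\qquad
\lim_{k\to\infty}\sup_{\mathbf T\in\mathcal S}|B_k^{\mathbf T}(y)|=0.\tag{12}
$$

*Proof.* Put $\Lambda:=Le^{\overline T}$ and $S:=S_0\Lambda^{2N}$. Choose $M$, and then $C$, such that

$$
M>\max\{2S\Lambda^2,\ LNm\},\qquad C\ge L^2,\qquad Me^{-C\underline T}\le\frac1{2S}.
$$

The square of the matrix $(\ell_{ij})$ has row sums at most $LNm/M<1$, so the data are admissible.

For vectors $y$ indexed by all nodes, define

$$
\Phi_T(y)_p:=\max_{a\to p}f_a\big(e^{\lambda_aT}y_{o(a)}\big),\qquad \Phi_k^{\mathbf T}:=\Phi_{T_{k-1}}\circ\dots\circ\Phi_{T_0},
$$

where an empty maximum is zero. These maps preserve maxima. On vectors supported on the registers, $\Phi_{Nk}^{\mathbf T}$ coincides with $B_k^{\mathbf T}$.

First, we prove item 1. Suppose that $z_p^k\ge My_p$ for all nodes $p$. Taking $s=0$ in (5) gives $w_a(t_{k+1},k)\ge e^{\lambda_aT_k}y_{o(a)}$. Taking $s=t$ then gives $w_p(t_{k+1},k)\ge\Phi_{T_k}(y)_p$. Hence $z_p^{k+1}\ge M\Phi_{T_k}(y)_p$. Item 1 follows by induction and Lemma 1 with $\mu=0$. This argument works for any $M$ and $C$ that make the data admissible.

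Second, we derive an upper bound over one gap $T=T_k\in[\underline T,\overline T]$. For a comparison solution, put

$$
y_p^k:=\max\Big\{z_p^k/M,\ \max_{a:\,o(a)=p}z_a^k\Big\},\qquad Y:=\max\{|y^k|,\mu\},
$$

and write $w(t):=W(t,z^k,\mu)$. Let $w_{\rm node}$ and $w_{\rm arc}$ be the largest values on $[0,T]$ of the node components and of the arc components. By (5),

$$
w_{\rm arc}\le e^{\overline T}\max\{Y,\ w_{\rm node}/M\},\qquad w_{\rm node}\le\max\{MY,\ Lw_{\rm arc}\}.
$$

Since $\Lambda<M$, it follows that $w_{\rm arc}\le e^{\overline T}Y$ and $|w(t)|\le MY$ on $[0,T]$.

Substitute the first of these bounds into (5) for the nodes, and the result into (5) for the arcs. As $C\ge1\ge-\lambda_a$, we obtain

$$
\begin{aligned}
w_p(t)&\le\max\{Me^{-Ct}y_p^k,\ \Lambda Y\},\\
w_a(t)&\le\max\{e^{\lambda_at}y_{o(a)}^k,\ e^{\overline T}\Lambda Y/M,\ e^{\overline T}\mu\}.
\end{aligned}
$$

Almost everywhere, $rf_a'(r)\le L^2f_a(r)\le Cf_a(r)$. Thus $s\mapsto e^{Cs}f_a(e^{\lambda_as}r)$ is nondecreasing, and one more substitution into (5) gives

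$$
w_p(T)\le\max\{Me^{-CT}y_p^k,\ \Phi_T(y^k)_p,\ \Lambda^2Y/M,\ \Lambda\mu\}.
$$

The jump gives $y_p^{k+1}\le\max\{w_p(T),\Lambda Y/M,\mu\}$. By the choice of $M$ and $C$,

$$
y^{k+1}\le\Phi_{T_k}(y^k)\vee\max\Big\{\frac{|y^k|}{2S},\ \Lambda\mu\Big\}\mathbf 1.\tag{13}
$$

Last, let $\mathcal S$ be as in item 2. Every node vector is a maximum of vectors supported on single nodes. Each of these is carried to the registers in fewer than $N$ steps, and each step multiplies the norm by at most $\Lambda$. By shift invariance, (12) therefore holds for $\Phi_k^{\mathbf T}$ and all node vectors, with $S$ in place of $S_0$.

Iterating (13) from $l$ to $k>l$, we get

$$
|y^k|\le\max\Big\{|\Phi_{k-l}^{\mathbf T'}(y^l)|,\ \tfrac12\max_{l\le i<k}|y^i|,\ S\Lambda\mu\Big\},\tag{14}
$$

where $\mathbf T':=(T_l,T_{l+1},\dots)\in\mathcal S$. With $l=0$, induction gives $|y^k|\le\max\{S|y^0|,S\Lambda\mu\}$.

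For $R>0$, choose $k_R\ge1$ such that $|\Phi_{k_R}^{\mathbf T'}(R\mathbf 1)|\le R/2$ for all $\mathbf T'\in\mathcal S$. Suppose that $|y^k|\le\max\{R,S\Lambda\mu\}$ for all $k\ge l_0$. Then $|y^k|\le\max\{R/2,S\Lambda\mu\}$ for all $k\ge l_0+k_R$. This is immediate if $R\le S\Lambda\mu$, and otherwise it follows from (14) with $l=k-k_R$.

Repeating this halving step, we obtain $\beta_0\in\mathcal{KL}$ with $|y^k|\le\max\{\beta_0(|y^0|,k),S\Lambda\mu\}$ on $\mathcal S$. We have $|y^0|\le|z^0|$. On the $k$-th flow interval we also have $|w|\le M\max\{|y^k|,\mu\}$ and $t+k\le(\overline T+1)(k+1)$. Lemma 1 completes the proof. ∎

*Remark 2.* In these data, no subsystem has both a destabilizing flow and a destabilizing jump. Moreover, $c_iT+d_i>0$ for all $i$ and all $T\in[\underline T,\overline T]$. Within this range of gaps, the phenomena below are therefore caused by the coupling alone.

## 4 Limits of dwell-time conditions

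If admissible data have all $c_i>0$, then all sufficiently long periods are certified. If they have all $d_i>0$, then all sufficiently short periods are certified. Both facts follow from [20, Theorem 4 and Proposition 1], applied to the linear bounds $\ell_{ij}r$. For data of mixed type, one might therefore expect an intermediate range of certified periods.

### 4.1 Equally spaced jumps

Recall that a $G_\delta$ set is a countable intersection of open sets.

**Theorem 3.** *A set $\mathcal T\subset(0,\infty)$ is the set of certified periods of some admissible data of mixed type if and only if it is a $G_\delta$ set contained in a compact subinterval of $(0,\infty)$. Every such set is obtained with four subsystems connected in a ring.*

For instance, the certified periods can form a Cantor set, or be exactly the irrational numbers in $[1,2]$.

The construction uses the following gains. For a nonempty closed set $Z\subset\mathbb R$, put $h_Z(0):=0$ and

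$$
h_Z(r):=r\exp\big(-\tfrac12\min\{1,\operatorname{dist}(\ln r,Z)\}\big),\qquad r>0.\tag{15}
$$

The function $s\mapsto\ln h_Z(e^s)$ has slopes in $[1/2,3/2]$, and $h_Z(r)/r\in[e^{-1/2},1]$. So $h_Z\in\mathcal K_\infty$, and both $h_Z$ and its inverse are $4$-Lipschitz. For $r>0$ we have $h_Z(r)\le r$, with equality exactly when $\ln r\in Z$. We also fix $Z_0:=\{m^2:m=1,2,\dots\}$.

*Proof of Theorem 3.* First, consider admissible data of mixed type. By Proposition 1, certified periods satisfy $c_iT+d_i>0$ for all $i$. They therefore lie in a compact subinterval of $(0,\infty)$.

The map $P_T(z):=J(W(T,z,0),0)$ is continuous in $(T,z)$, preserves maxima and fixes $0$. We claim that $T$ is certified if and only if

$$
\text{for each integer }m\ge1\text{ there is }k\ge1\text{ with }|P_T^k(m\mathbf 1)|<1/m.\tag{16}
$$

This condition defines a $G_\delta$ set of periods, and it is necessary by Lemma 1.

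Conversely, assume (16), and fix $m$ and a corresponding $k$. The vectors $P_T^{lk}(m\mathbf 1)$ decrease in $l$ to a fixed point $z^*$ of $P_T^k$. If $z^*\ne0$, its orbit under $P_T$ is finite and avoids $0$. By monotonicity, this contradicts (16) for large integers in place of $m$. Hence $z^*=0$. By continuity and monotonicity, $P_T^l(z)\to0$ for all $z$, and $\sup_l|P_T^l(r\mathbf 1)|\to0$ as $r\to0$. So $|P_T^l(z)|\le\beta_0(|z|,l)$ for some $\beta_0\in\mathcal{KL}$.

By (6), comparison solutions satisfy $z^{k+1}=P_T(z^k)\vee b$, where $b:=J(W(T,0,\mu),\mu)$. Consequently,

$$
|z^k|\le\max\{\beta_0(|z^0|,k),\ \beta_0(|b|,0)\}.
$$

The maps $W$ and $J$ are Lipschitz in $(z,\mu)$ and vanish at $(0,0)$. So Lemma 1 shows that $T$ is certified.

Second, let $\mathcal T\subset[\underline T,\overline T]$ be a $G_\delta$ set, where $\underline T>0$. Write $\mathcal T=\bigcap_mU_m$ with decreasing open sets $U_m\subset(0,\overline T+1)$, and put

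$$
Z:=\mathbb R\setminus\bigcup_{m\ge1}(m^2+U_m).
$$

Take one register and one channel, with stages $(1,h_Z)$ and $(-1,h_{Z_0})$. Theorem 2 with $S_0=1$ gives admissible data of mixed type on a ring of four subsystems.

For the constant schedule with gap $T$, the block map is

$$
B(r)=h_{Z_0}\big(e^{-T}h_Z(e^Tr)\big)\le r.
$$

Its positive fixed points are the numbers $e^{m^2}$ with $m^2+T\in Z$.

If $T\in\mathcal T$, there are no such fixed points. All orbits of $B$ then decrease to $0$, and $T$ is certified by item 2 of Theorem 2.

If $T\notin\mathcal T$, then for all large $m$ we have $T\notin U_m$ and $m^2+T\notin l^2+U_l$ for every $l\ne m$. So $B$ has a positive fixed point, and $T$ is not certified by item 1. ∎

### 4.2 Aperiodic jumps

The next result shows that periodic patterns of unequal gaps do not suffice either. Let $\vartheta:=\arccos(1/4)$. Since $2\cos\vartheta$ is not an algebraic integer, $\vartheta/\pi$ is irrational.

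**Theorem 4.** *There are admissible data of mixed type for eleven subsystems with the following properties.*

1. *They certify the set $\mathcal S$ of all schedules $T_k=2+\cos(k\vartheta+\varphi)$, $\varphi\in\mathbb R$.*
2. *For every certified schedule, the closure of its set of gaps contains $[1,3]$.*

*In particular, they certify no eventually periodic schedule and no nonempty dwell-time class.*

*Proof.* Let $U_1,U_2,\dots$ list each nonempty open subinterval of $[1,3]$ with rational endpoints infinitely often. Put

$$
Z_\pm:=\mathbb R\setminus\bigcup_{m\ge1}(m^2\pm U_m).
$$

Take one register and two channels, one for each sign, with the three stages

$$
(\pm1,\ h_{Z_\pm}),\qquad(\mp\tfrac12,\ \mathrm{id}),\qquad\big(\pm1,\ r\mapsto h_{Z_0}(e^{\mp3}r)\big).
$$

Apply Theorem 2 with $[\underline T,\overline T]=[1,3]$ and $S_0=1$. On a block $(T,T',T'')$, the block map is

$$
B(r)=\max_\pm h_{Z_0}\big(e^{\pm\Delta}\,e^{\mp T}h_{Z_\pm}(e^{\pm T}r)\big),\qquad\Delta:=T-\tfrac12T'+T''-3.\tag{17}
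$$

The set $\mathcal S$ is shift-invariant. All its blocks have $\Delta=0$, because $2\cos\vartheta=1/2$. Thus $r_k:=B_k^{\mathbf T}(r)$ satisfies $r_{k+1}\le h_{Z_0}(r_k)\le r_k$.

Suppose that the limit $r_\infty$ of this sequence is positive. Then it is a fixed point of $h_{Z_0}$, so $r_\infty=e^{m^2}$ for some $m$. Since $3\vartheta/\pi$ is irrational, a subsequence of $(T_{3k})$ converges to some $T^*\in U_m$. Passing to the limit in (17) along this subsequence gives the contradiction

$$
r_\infty\le\max_\pm e^{\mp T^*}h_{Z_\pm}(e^{\pm T^*}r_\infty)<r_\infty.
$$

So $r_k$ decreases to $0$. As $r_k$ is continuous and $2\pi$-periodic in $\varphi$, the convergence is uniform by Dini's theorem. This proves (12), and hence item 1.

Now consider a certified schedule. Its gaps are bounded by Proposition 1. Suppose that they avoid an interval $U$ of the list. For a sufficiently large $m$ with $U_m=U$, we then have $m^2\pm T_k\in Z_\pm$ for all $k$. By (17), every block satisfies

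$$
B(e^{m^2})=h_{Z_0}\big(e^{|\Delta|}e^{m^2}\big)\ge e^{m^2}.
$$

This contradicts item 1 of Theorem 2 and proves item 2. The assertion about dwell-time classes follows from Proposition 1. ∎

### 4.3 Undecidability

The gains in the preceding constructions need not have a finite description. We now use *rational piecewise linear* gains, that is, continuous gains with finitely many affine pieces, all with rational coefficients.

A *two-counter machine* has states $1,\dots,H$, with $H\ge2$, and two counters with values in $\mathbb N$. Each of its finitely many transitions leads from a source state to a target state and does one of three things:

- it increments a counter;
- it decrements a counter, which must be positive;
- it checks that a counter is zero.

Exactly one transition is enabled in each configuration with state other than $H$, and none in state $H$. The machine *halts on* $\nu\in\mathbb N$ if it reaches state $H$ from state $1$ with counters $(\nu,0)$. By Minsky's theorem [19, Chapter 14], there is a machine for which the set of such $\nu$ is undecidable. We fix this machine.

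**Theorem 5.** *From $\nu\in\mathbb N$ one can compute admissible data $\mathfrak D_\nu$ of mixed type, with integers $c_i$, rational numbers $e^{-d_i}$ and rational piecewise linear gains, such that the following hold.*

1. *The number of subsystems, the rate coefficients and all but four gains are independent of $\nu$.*
2. *If the machine does not halt on $\nu$, then $\mathfrak D_\nu$ certifies no schedule.*
3. *If the machine halts on $\nu$ after $l$ steps, then $\mathfrak D_\nu$ certifies a periodic schedule. Every certified periodic schedule has more than $l$ gaps per period.*
4. *No $\mathfrak D_\nu$ certifies a nonempty dwell-time class.*

*In particular, it is undecidable whether such data certify at least one schedule.*

Two ingredients of the proof are known. A word proposes the transitions, and registers of opposite signs expose a wrong proposal, as in the reductions for weighted automata in [2, 9]. Counters are encoded by powers of $1/2$, as is customary for hybrid automata [12]. The additional task is to make real-valued gaps select the letters, so that no choice of gaps can corrupt the registers in favor of stability.

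*Proof.* First, we encode the machine by monotone maps. The *letters* are the transitions and two further symbols, $\mathsf{reset}$ and $\mathsf{stop}$. We declare $\mathsf{stop}$ to be enabled exactly in state $H$. Number the letters $1,\dots,m$, and put

$$
\Theta:=100^m,\qquad\kappa:=\frac1{4\Theta},\qquad\eta:=\frac1H.
$$

There are seven registers: a supply register $*$ and six data registers. The *code* of the configuration with state $j$ and counters $n_1,n_2$ is the vector of the six numbers

$$
4\pm j/H,\qquad4\pm2^{-n_1},\qquad4\pm2^{-n_2},
$$

all of which lie in $[3,5]$. Let $\zeta^\nu$ be the code of the initial configuration.

Consider a letter $\alpha\ne\mathsf{reset}$ and a data register $q$. Let $I_{\alpha q}$ be the smallest closed interval containing the $q$-th coordinates of all codes at which $\alpha$ is enabled, and let $b_{\alpha q}:=\max I_{\alpha q}$.

At a code where $\alpha$ is not enabled, some coordinate $q$ is at least $b_{\alpha q}+\eta$. For a wrong state, this coordinate is one of $4\pm j/H$. For a decrement at zero it is $4+2^{-n_i}$, and for a failed zero check it is $4-2^{-n_i}$. An enabled transition acts on coordinate $q$ by a strictly increasing affine map $\phi_{\alpha q}:I_{\alpha q}\to[3,5]$, whose domain may be a single point.

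A *link with given knots* is the piecewise linear function that interpolates $(0,0)$, $(1,\kappa)$ and the knots, and has slope $\kappa$ after the last knot. We assign links between registers to the letters as follows.

- Every letter except $\mathsf{stop}$ has a link from $*$ to $*$ with the knot $(6,6)$.
- A transition $\alpha$ has a link from each data register $q$ to itself. Its knots are the endpoints of the graph of $\phi_{\alpha q}$ and the point $(b_{\alpha q}+\eta,6)$.
- The letter $\mathsf{reset}$ has a link from $*$ to each data register $q$, with the knot $(6,\zeta_q^\nu)$.
- The letter $\alpha=\mathsf{stop}$ has a link from each data register $q$ to each of the seven registers. Its knots are $(b_{\alpha q},2\kappa)$ and $(b_{\alpha q}+\eta,6)$.

Every link $g$ is strictly increasing, equals $\kappa r$ on $[0,1]$, and satisfies $g(r)\le6+\kappa r$. Let $A_\alpha:\mathbb R_+^7\to\mathbb R_+^7$ assign to each register the largest output of the links of $\alpha$ that enter it.

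Second, we let the gaps select the letters. Put $\tau_\alpha:=\alpha\ln100$ and $E_\alpha:=[10^{2\alpha-1},10^{2\alpha+1}]$. Extend $E_1$ down to $0$ and $E_m$ up to $\infty$, with these two endpoints excluded. The sets $E_\alpha$ then cover $(0,\infty)$.

For each sign, define a piecewise linear function $\sigma_\alpha^\pm$ by the following requirements.

- It is the identity on the interval $\{\theta^{\pm1}r:\theta\in E_\alpha,\ 3\le r\le6\}$.
- It passes through the origin and through the points $(12\cdot100^{\pm\alpha'},\,100^{\pm\alpha'})$ for all letters $\alpha'\ne\alpha$.
- It is interpolated linearly in between. If the interval above is bounded, it equals $r/12$ after the last of these points.

In units of $100^{\pm\alpha}$, the interval is $[0.3,60]$ for $1<\alpha<m$, and the neighboring points are $(0.12,0.01)$ and $(1200,100)$. For $\alpha\in\{1,m\}$, the interval is extended on the side that has no such points. Hence $\sigma_\alpha^\pm$ is strictly increasing and $\sigma_\alpha^\pm\le\mathrm{id}$.

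Replace each link $g$ of each letter $\alpha$ by two channels, one for each sign, with stages $(\pm1,\sigma_\alpha^\pm)$ and $(\mp1,g)$. On a block $(T,T')$, these channels compute

$$
r\mapsto g\big(e^{\mp T'}\sigma_\alpha^\pm(e^{\pm T}r)\big).
$$

The block map $B$ of the resulting circuit has three properties.

For arbitrary $T,T'>0$, say that the block *reads* the least letter $\alpha$ with $e^T\in E_\alpha$. For a link $g$ of this letter and $r\in\{0\}\cup[3,6]$, the larger of the two outputs is $g(e^{|T-T'|}r)\ge g(r)$. Thus

$$
B(y)\ge A_\alpha(y)\quad\text{if the block reads }\alpha\text{ and }y\in(\{0\}\cup[3,6])^7.\tag{18}
$$

If $T=T'=\tau_\alpha$ and $r\le12$, then the argument of $g$ is at most $r$ in the channels of $\alpha$, and at most $1$ in all other channels. Thus

$$
B(y)\le A_\alpha(y)\vee\kappa\mathbf 1\quad\text{if }T=T'=\tau_\alpha\text{ and }|y|\le12.\tag{19}
$$

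For all $T,T'\in[\tau_1,\tau_m]$, the argument of $g$ is at most $\Theta r$. For such blocks,

$$
|B(y)|\le6+|y|/4\ \text{ for all }y,\qquad|B(y)|\le|y|/4\ \text{ if }|y|\le1/\Theta.\tag{20}
$$

Let $\mathfrak D_\nu$ be given by Theorem 2 with $[\underline T,\overline T]=[\tau_1,\tau_m]$ and $S_0=8\Theta$. Only two links, and hence four gains, depend on $\nu$. Their slopes lie in $[\kappa,1]$, so $L$, $M$ and $C$ can be fixed independently of $\nu$. This proves item 1.

Third, we show that a certified schedule must spell out a halting computation. Call a word *accepting* if it consists of $\mathsf{reset}$, the transitions of a halting computation on $\nu$, and $\mathsf{stop}$, in this order.

Take any schedule and put $y^k:=B_k^{\mathbf T}(6\cdot\mathbf 1)$. Suppose that the letters read by the first $k$ blocks contain no accepting word as a consecutive subword. We claim that $y^k\ge\tilde y$ for a vector $\tilde y$ with $\tilde y_*=6$ whose data part has one of two forms:

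- (a) one coordinate equals $6$ and the others equal $0$;
- (b) the letters read since the last $\mathsf{reset}$ form an initial segment of the computation on $\nu$, and the data part is the code of the configuration reached.

Initially, (a) holds. If the next block reads $\alpha$, then $y^{k+1}\ge A_\alpha(\tilde y)$ by (18) and monotonicity.

The letter $\mathsf{reset}$ gives (b). A transition preserves (a), because $b_{\alpha q}+\eta<6$. Applied in case (b), a transition gives (b) if it is enabled and (a) otherwise. All these letters keep the supply register at $6$.

The letter $\mathsf{stop}$ makes all seven registers at least $6$, and so gives (a), unless (b) holds and $\mathsf{stop}$ is enabled. In that remaining case an accepting word has been read. This proves the claim.

By item 1 of Theorem 2, every certified schedule therefore reads an accepting word. This proves item 2. A constant schedule reads only one letter, so item 4 follows from Proposition 1. If the gaps have period $p$, then so do the letters read. An accepting word contains $\mathsf{reset}$ only at its start, so $p>l$.

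Last, suppose that the machine halts with the transitions $\alpha_1,\dots,\alpha_l$. Write each letter $\alpha$ of the word

$$
\mathsf{reset}^{\,k_0}\,\alpha_1\cdots\alpha_l\,\mathsf{stop}
$$

as the block $(\tau_\alpha,\tau_\alpha)$, and apply these blocks to a vector with $|y|\le12$. The bound $12$ persists by (20), so (19) applies at every step.

After the resets, the vector is at most $(6,\zeta^\nu)+6\kappa^{k_0}\mathbf 1$. The maps $y\mapsto A_\alpha(y)\vee\kappa\mathbf 1$ are continuous and monotone. Their composition along $\alpha_1\cdots\alpha_l\,\mathsf{stop}$ takes $(6,\zeta^\nu)$ through the exact codes of the computation to a vector of norm at most $2\kappa$. So, for large $k_0$, the whole word takes every $y$ with $|y|\le12$ to a vector of norm at most $4\kappa=1/\Theta$.

Append the single gap $\tau_1$ to this list of gaps, and repeat the list periodically. Let $\mathcal S$ be the finite set of all shifts of the resulting schedule. The period is odd, so in each shift the word starts at a block boundary infinitely often.

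By (20), every orbit of the circuit eventually satisfies $|y|\le12$. The next copy of the word that starts at a block boundary brings its norm to at most $1/\Theta$. After that, the orbit tends to $0$ by (20).

The same inequalities give $|B_k^{\mathbf T}(y)|\le|y|$ if $|y|\le1/\Theta$, and $|B_k^{\mathbf T}(y)|\le\max\{|y|,8\}\le8\Theta|y|$ otherwise. Thus (12) holds and $\mathcal S$ is certified. This completes the proof of item 3. ∎

### 4.4 Example

In the constructions above, certification fails because certain inequalities are exactly tight. The following example shows that the failure of dwell-time classes can also have an arbitrarily large margin, and needs only one nonlinear gain.

Fix $R>1$, and put $\Theta:=4R$ and $\kappa:=1/(4\Theta)$. Let $g$ interpolate $(0,0)$, $(1,\kappa)$ and $(2,2R)$, and continue with slope $\kappa$. Take one register and one channel with stages $(1,\mathrm{id})$ and $(-1,g)$, so that

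$$
B(r)=g(e^{T-T'}r).
$$

Apply Theorem 2 with $\underline T=1$, $\overline T=1+\ln\Theta$ and $S_0=\Theta^2$. The result is a ring of four subsystems in which three gains are linear.

Consider the shifts of the periodic schedule with pattern $(\underline T,\overline T,\overline T)$. Every block satisfies $B(r)\le2R+r/4$, and $B(r)\le r/4$ for $r\le1/\Theta$. This gives the first condition in (12), and shows that each orbit eventually stays below $\Theta$. The next block $(\underline T,\overline T)$ takes the orbit to at most $\kappa$, after which it tends to $0$. Hence this schedule is certified.

For every constant schedule, on the other hand, $B(2)=2R$. Even if $g$ is replaced by $g/R$, we still have $B(2)=2$. By item 1 of Theorem 2 and Proposition 1, no nonempty dwell-time class is certified, even after the loop gain has been divided by $R$.

For the original gain $g$, the instability is visible in the Lipschitz networks (8). Fix a period $T$, take $u=0$, and start from $2M$ at the register and $0$ elsewhere. By the proofs of Lemma 1 and Theorem 2, for large $K$ the state after two jumps dominates the initial state. The flow and the jumps in (8) preserve order, so this solution does not converge to $0$.

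## 5 Conclusion and future research

For admissible Lyapunov data of mixed type with nonlinear gains, we have established three limits.

1. The set of certified periods has no structure beyond being a $G_\delta$ set with compact closure in $(0,\infty)$.
2. The data may certify a family of quasi-periodic schedules, but no periodic schedule and no nonempty dwell-time class.
3. The existence of a certified schedule is undecidable for rational piecewise linear gains.

These results leave room for an extension of the scheme in [20] as a sufficient condition. They show that such an extension must miss some certifiable cases if it returns dwell-time classes, or if it is an algorithm that always terminates. They do not address the question raised in [20] of whether the enlargement of linear gains by clocks can be avoided.

The network in Theorem 5 has a fixed but large size. We do not know the least number of subsystems, or of nonlinear gains, for which undecidability holds. In particular, it would be interesting to know whether a single nonlinear gain, as in Section 4.4, is enough.
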